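\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{The least cost of augmenting the Kolmogorov--Smirnov test\\ in large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A secondary diagnostic can be added to a goodness-of-fit test at a fixed
level only by withdrawing some rejections of the primary test. Guchenko's
chain test does this by raising the primary critical value. We ask how
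small the resulting power loss can be made, in the worst case over
alternatives, when all tests, including randomized ones, are allowed.

We work in the Brownian-bridge limit for a simple null and let the null
budget $b$ of the secondary rejection region tend to zero. For the
Kolmogorov--Smirnov test the least possible loss is
$\exp(-b^{-2+o(1)})$, whatever the secondary region. A chain with
variance and skewness has worst-case loss at least $1-\alpha$ for every
$b>0$. A test attaining our rate has power within $b^{1-o(1)}$ of the
chain's, or higher, at every alternative. Its existence is proved by
separation. For the least favorable secondary region, the cost is
$\exp(-b^{-1+o(1)})$ when the primary test is a two-sided rectangular
rule in two or more linearly independent linear statistics, and of order
$b$ when it is a quadratic test such as Cram\'er--von Mises.

For asymptotically linear diagnostics, the Kolmogorov--Smirnov cost is
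the limit, as $n\to\infty$, of the finite-sample cost over all continuous
alternatives. For an outlier diagnostic and $\alpha<1/2$, a cost linear
in $b$ is unavoidable.
\end{abstract}

\section{Introduction}

Suppose that the Kolmogorov--Smirnov (KS) test is used at level $0.05$,
and that samples with a very unusual variance or skewness should be
rejected as well. These samples have a small null probability $b$. To
keep the level, an equal probability of KS rejections must be withdrawn,
and some power may be lost.

Guchenko~\cite{guchenko} organizes this exchange as a chain of
conditionally calibrated statistics. The KS test is run at level
$\alpha-b$, and the diagnostics share the budget $b$. In his experiment
with $n=10$ and $b=0.000375$, power against one scale alternative rises
from $0.4693$ to $0.9827$, while power against one location alternative
falls from $0.2742$ to $0.2733$. For small budgets his tables show a
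location loss roughly proportional to $b$.

The stated aim of that construction is to preserve the primary test as
far as possible. We determine how far that is in large samples. We
prescribe the secondary rejection region, leave the rest of the test
free, and minimize the largest power loss over all alternatives. We call
the minimum the \emph{cost} of the region.

One might expect a cost of order $b$, since probability $b$ has to be
withdrawn somewhere. The answer depends instead on the shape of the
primary acceptance region. In the Gaussian limit experiment, at a fixed
level and as $b\to0$, we obtain the following rates.

\begin{center}
\begin{tabular}{lc}
\toprule
Primary test & Largest cost of a region with budget $b$\\
\midrule
Quadratic (Cram\'er--von Mises, Anderson--Darling, $\chi^2$) & $\asymp b$\\
Two-sided nondegenerate rectangle, fixed dimension $\ge2$ & $\exp(-b^{-1+o(1)})$\\
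Kolmogorov--Smirnov & $\exp(-b^{-2+o(1)})$\\
\bottomrule
\end{tabular}
\end{center}

The last line is the main result. It holds for every secondary region of
null probability $b$, and not only for the least favorable one. Moreover,
the tests that attain it are strictly more powerful than KS against any
fixed alternative of the limit experiment once $b$ is small enough.

The closest classical results concern admissibility.
Birnbaum~\cite{birnbaum} and Stein~\cite{stein} showed that convex
acceptance regions in exponential families cannot be improved at zero
cost when suitable distant alternatives are present; see
\cite[Section~30]{strasser} for Gaussian shifts. Our lower bounds make
their use of distant alternatives quantitative. Our upper bounds show
that the admissibility of KS and of rectangular rules rests on
exponentially small power differences. We know of no earlier result that
gives either exponential rate.

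Several other lines of work are related. Optimizing a procedure under a
bound on its worst-case deterioration goes back to Hodges and
Lehmann~\cite{hodges}. The power enhancement principle~\cite{fan,kock}
adds a component whose size tends to zero, so that its cost disappears in
the limit and is not measured. Milbrodt and Strasser~\cite{milbrodt} and
Janssen~\cite{janssen} show that goodness-of-fit tests have appreciable
local power in only a few directions, which is a reason to augment them.
Ketz, McCloskey and Scherer~\cite{ketz} decide numerically whether a
given test is close to one that maximizes weighted average power. We use
the same classical duality, but bound the discrepancy analytically.

The proof of the upper bound borrows two further ideas. Mixtures of
exponentials satisfy inequalities obtained by expanding
squares~\cite{widder}, and convex functions of a Gaussian vector have
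light lower tails~\cite{paouris}. The new step is to apply one such
inequality at the corners of the KS region, where a path nearly touches
the boundary at two points, and to iterate it over successively finer
time scales.

\section{The cost of augmenting a primary test}

\subsection{Formal setup}

After the probability integral transform, a simple continuous null is the
uniform law on $[0,1]$. Let $F_n$ be the empirical distribution function
and $Z_n(t)=\sqrt n\{F_n(t)-t\}$. Under the distribution function
$t+h(t)/\sqrt n$, the process $Z_n$ converges to $B+h$, where $B$ is a
Brownian bridge. This section treats the limit, and
Section~\ref{sec:samples} returns to samples.

Let $\Omega$ be the space of continuous functions on $[0,1]$ vanishing at
both ends, with the supremum norm $\|\cdot\|$. Let $H\subset\Omega$
consist of the absolutely continuous functions with square-integrable
derivative. It has inner product $\ip gh=\int g'h'$ and norm $|\cdot|$.
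For $h\in H$, the law $Q_h$ of $B+h$ has density
\[
L_h(x)=\exp\{\ip hx-|h|^2/2\},\qquad \ip hx=\int h'\,dx,
\]
with respect to $Q_0$. The piecewise linear functions form a dense
subspace $H_0$ of $H$. For $h\in H_0$, the functional $\ip h\cdot$ is a
finite combination of point evaluations. Integrals over $\Omega$ with no
stated measure are taken with respect to $Q_0$.

Fix $\alpha\in(0,1)$. A test is a Borel function $\psi:\Omega\to[0,1]$.
Its power is $\pi_\psi(h)=\int\psi\,dQ_h$, and it has level $\alpha$ if
$\pi_\psi(0)\le\alpha$. The primary test has an acceptance region $A$
with $Q_0(A)=1-\alpha$ and power $\pi_A(h)=Q_h(A^c)$. Unless stated
otherwise, it is the KS test:
\[
A=\{x:\|x\|\le c\}.
\]
A \emph{secondary region} is a Borel set $R\subseteq A$ with
$Q_0(R)<\alpha$, and $Q_0(R)$ is its budget. Define
\begin{align*}
\loss(\psi)&=\sup_{h\in H}\{\pi_A(h)-\pi_\psi(h)\},\\
\cost(R)&=\inf\{\loss(\psi):\psi\text{ has level }\alpha,\ \psi=1\text{ on }R\}.
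\end{align*}
If $Q_0(R)\le b<\alpha$, the test $\one_R+(1-b/\alpha)\one_{A^c}$
withdraws primary rejections at random. It gives the baseline
\begin{equation}\label{eq:baseline}
\cost(R)\le b/\alpha .
\end{equation}

\subsection{What the chain pays}

In the limit, an asymptotically linear diagnostic becomes
$T(x)=\int\sigma\,dx$ for a score $\sigma$. Under a standard normal null,
variance and skewness have the scores $z^2-1$ and $z^3-3z$, where
$z=\Phi^{-1}(t)$. Both the chain and the weighted minimum-$p$ rule
of~\cite{guchenko} then have the form below.

\begin{proposition}[Raising the critical value is not uniformly cheap]
\label{prop:chain}
Let $T_r(x)=\int\sigma_r\,dx$ be finitely many statistics with
nonconstant scores $\sigma_r\in L^2(0,1)\cap C^1(0,1)$. Let $\psi$ be a
level-$\alpha$ test that accepts exactly when $\|x\|\le c'$ and each
$T_r(x)$ lies in a given interval. If $c<c'<\infty$, then
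$\loss(\psi)\ge1-\alpha$.
\end{proposition}

\paragraph{Proof idea.}
Near $t=0$ the bridge has almost no noise. A narrow spike there, of
height between $c$ and $c'$, is detected by KS and missed by the new
rule. Appendix~\ref{app:chain} has the details.

\medskip
These spikes are very different from the alternatives simulated
in~\cite{guchenko}, and the proposition does not conflict with those
simulations.

\subsection{A lower bound for every augmentation}

\begin{proposition}[Lower bound for the KS test]
\label{prop:lower}
There is a constant $C=C(\alpha)$ such that every level-$\alpha$ test
with $\int_A\psi\ge b>0$ satisfies
\[
\loss(\psi)\ge\exp(-C/b^2).
\]
\end{proposition}

\paragraph{Proof idea.}
Average the likelihood ratios proportional to $e^{\pm\lambda x(t)}$ over
$t$. The resulting Bayes test approximates KS with an error of order
$1/\lambda$, using total weight $e^{O(\lambda^2)}$. Take $\lambda$ of
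order $1/b$. The two Brownian estimates needed are in
Appendix~\ref{app:lower}.

\subsection{An augmentation that attains the exponent}

\begin{proposition}[Augmentation of KS at exponentially small cost]
\label{prop:upper}
There is a function $\kappa:H\to[0,1]$, depending only on $\alpha$ and
positive at every $h\ne0$, with the following property. For each
$\eta\in(0,1)$ there is $b_0=b_0(\alpha,\eta)>0$ such that, if
$0<b\le b_0$ and $R$ is any secondary region with $Q_0(R)\le b$, then
some level-$\alpha$ test $\psi$ equals one on $R$ and satisfies, for all
$h\in H$,
\begin{align}
\pi_\psi(h)&\ge\pi_A(h)+b\,\kappa(h)-\exp(-b^{-2+\eta}),\label{eq:main1}\\
\pi_\psi(h)&\ge Q_h(A^c\cup R)-b^{1-\eta}.\label{eq:main2}
\end{align}
\end{proposition}

\paragraph{Proof idea.}
If no such test exists, separation produces a function $F$, a mixture of
likelihood ratios minus a constant. It is negative on much of $A$, nearly
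nonpositive on all of $A$, and nearly nonnegative just outside $A$. Take
a typical path in $A$ and raise it towards the boundary on two adjacent
intervals. A sum of squares bounds the negative part of $F$ at the
original path by its negative parts at two raised paths.

Reaching distance $d$ from the boundary in one step would use a corner of
probability about $d^2$. Instead we repeat the step on shorter and
shorter intervals around the maximum. All the corners used then have
probability at least $d^{1+o(1)}$. A last step across the boundary gives
a contradiction. The argument occupies Appendices~\ref{app:tools}
and~\ref{app:upper}.

\medskip
Together, Propositions~\ref{prop:lower} and~\ref{prop:upper} give
\begin{equation}\label{eq:rate}
\cost(R)=\exp(-b^{-2+o(1)}),\qquad b=Q_0(R)\to0,
\end{equation}
uniformly over secondary regions.

Inequality~\eqref{eq:main2} shows that the benefit of the diagnostics is
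kept. For a chain with total secondary budget $b$, let $R$ be the part of
$A$ that it rejects. Then $Q_0(R)\le b$, and the chain rejects only on
$A^c\cup R$. Hence its power never exceeds that of $\psi$ by more than
$b^{1-\eta}$.

The result can also be read as an exchange rate. Fix $h\ne0$. As
$\delta\to0$,
\[
\sup\{\pi_\psi(h)-\pi_A(h):\pi_\psi(0)\le\alpha,\ \loss(\psi)\le\delta\}
=\{\log(1/\delta)\}^{-1/2+o(1)}.
\]
The lower bound is~\eqref{eq:main1}. For the upper bound, the gain is at
most $\int_A\psi L_h$. Apply Proposition~\ref{prop:lower} and H\"older's
inequality, noting that $L_h$ has moments of all orders.

\subsection{Quadratic and rectangular primary tests}

For a general primary test, let $\cost^*(b)$ be the supremum of
$\cost(R)$ over secondary regions with $Q_0(R)\le b$.

\begin{proposition}[Dependence on the primary test]
\label{prop:other}
Let $Q_0(A)=1-\alpha$. In each case below, $C$ is a constant depending on
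$A$.
\begin{enumerate}
\item Let $A=\{\sum_jw_j\ip{g_j}x^2\le c\}$, where the $g_j$ are
orthonormal in $H$, $w_j\ge0$, and $0<\sum_jw_j<\infty$. For all
sufficiently small $b$,
\[
b/C\le\cost^*(b)\le b/\alpha .
\]
\item Let $A=\{|\ip{g_i}x|\le c_i,\ i=1,\dots,q\}$, where
$2\le q<\infty$, the $g_i\in H$ are linearly independent, and
$0<c_i<\infty$. For each $\eta\in(0,1)$ and all sufficiently small $b$,
\[
\exp(-C/b)\le\cost^*(b)\le\exp(-b^{-1+\eta}).
\]
\end{enumerate}
\end{proposition}

\paragraph{Proof idea.}
The first part follows from the well-known fact that a quadratic test is
Bayes for a Gaussian prior. A rectangle has corners at only one scale.
One raising step gives the upper bound, and a finite mixture gives the
lower bound. See Appendix~\ref{app:other}.

\section{From the limit experiment to samples}
\label{sec:samples}

\subsection{Regular diagnostics}

Let $R_n$ be a Borel set of samples of size $n$. Define $\cost_n(R_n)$ as
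before, now comparing tests of finite-sample level $\alpha$ with the exact
size-$\alpha$ KS test. The supremum in the loss runs over \emph{all}
continuous distributions on $[0,1]$.

Call $(R_n)$ \emph{regular with limit $R$} if, under the null,
$(Z_n,\one_{R_n})$ converges in law to $(B,\one_R(B))$ for a secondary
region $R$. For example, suppose that $R_n$ consists of the KS-accepted
samples for which one of finitely many asymptotically linear statistics,
with nondegenerate limits, leaves a fixed interval. If the limiting budget
is below $\alpha$, regularity follows from joint weak convergence and the
continuous mapping theorem. This covers standardized variance and
skewness under a normal null.

\begin{proposition}[Convergence of the finite-sample cost]
\label{prop:finite}
If $(R_n)$ is regular with limit $R$, then $\cost_n(R_n)\to\cost(R)$.
\end{proposition}

\paragraph{Proof idea.}
Apply the limiting test to the empirical process on a fine grid. Reject
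also when that process is very large, is large near an endpoint, or is
far from its interpolation. These checks have small null probability and
detect the alternatives that the grid fails to describe.
Appendix~\ref{app:finite} carries this out.

\subsection{Outlier diagnostics}

The opening example of~\cite{guchenko} is a single extreme observation.
The exponential rate does not extend to that diagnostic.

\begin{proposition}[An outlier check has linear cost]
\label{prop:outlier}
Let $0<\theta<\alpha<1/2$, and define $a_n$ by $(1-2a_n)^n=1-\theta$. Let
$R_n$ consist of the KS-accepted samples having an observation outside
$[a_n,1-a_n]$. Then the null probability of $R_n$ tends to
$b=(1-\alpha)\theta$, and
\[
\liminf_n\cost_n(R_n)\ge(1-2\alpha)b .
\]
\end{proposition}

\paragraph{Proof idea.}
Truncate the null law to $[a_n,1-a_n]$. KS hardly notices the change, but
the budget spent on $R_n$ is wasted. The calculation is in
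Appendix~\ref{app:outlier}.

\section{Conclusion}

In large samples, the power lost by augmenting KS need not be
proportional to the secondary budget. For regular diagnostics its least
worst-case value is $\exp(-b^{-2+o(1)})$, where $n\to\infty$ first and
$b\to0$ afterwards. The saving comes from the corners of the acceptance
region, and it is not available for quadratic primary tests.

These results identify the limit of the augmentation principle, but they
do not supply a ready procedure. The improving test is obtained by
separation, the $o(1)$ terms are not determined, and nothing is claimed
for a sample size as small as $n=10$. Finding an explicit statistic that
attains~\eqref{eq:rate} remains open.

\appendix

\section{Proofs of the results}

Constants denoted by $C$ may change from line to line. We write $F^+$ and
$F^-$ for the positive and negative parts of $F$. We use the reflection
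formula: for $y\ge0$, a Brownian bridge of duration $t$ from $0$ to $c-y$
stays below $c$ with probability
\begin{equation}\label{eq:reflection}
1-e^{-2cy/t}\le2cy/t .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:chain}}
\label{app:chain}

Put $a=(c+c')/2$. Let $h$ be the tent of height $a$, center $t<1/2$ and
half-width $w<t$. Then $\pi_A(h)\ge\Pr\{B(t)>c-a\}$.

For fixed $t$, the shift $T_r(B+h)-T_r(B)=-\int_0^1\sigma_r'h$ tends to
zero as $w\to0$, and $T_r(B)$ has a continuous law. Also,
$\|B+h\|\le c'$ whenever $\|B\|\le c'$ and $|B|\le c'-a$ on $[0,2t]$.
Therefore
\[
\limsup_{w\to0}\pi_\psi(h)\le\alpha+\Pr\Bigl\{\max_{[0,2t]}|B|>c'-a\Bigr\}.
\]
As $t\to0$, this bound tends to $\alpha$, and the lower bound on
$\pi_A(h)$ tends to one. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

For $\lambda>\max(5,1/c)$, let
\[
L(x)=\lambda^2\int_0^1\bigl\{e^{\lambda(x(t)-c)}+e^{\lambda(-x(t)-c)}\bigr\}\,dt .
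\]
We first show that
\begin{equation}\label{eq:two}
\int_AL\le C/\lambda,\qquad Q_0(A^c\cap\{L<1\})\le C/\lambda .
\end{equation}

For the first bound, it suffices by symmetry to treat the first
exponential. Condition on $B(t)=c-y$. Values $y>c/2$ contribute at most
$\lambda^2e^{-\lambda c/2}$. For $0\le y\le c/2$, the conditional
probability of $A$ is at most $4c^2y^2/\{t(1-t)\}$,
by~\eqref{eq:reflection} on both sides of $t$. The density of $B(t)$ at
$c-y$, divided by $t(1-t)$, is bounded uniformly in $t$ and these $y$.
Their contribution is thus at most
$C\lambda^2\int_0^\infty y^2e^{-\lambda y}\,dy=2C/\lambda$.

For the second bound, sign change and time reversal let us assume, at the
price of a factor four, that $x$ takes the value $\|x\|$ in $[0,1/2]$.
Suppose that $c+k/\lambda\le\|x\|<c+(k+1)/\lambda$ for an integer
$k\ge0$. Let $T\le1/2$ be the hitting time of $c+k/\lambda$, and let $S$
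be the next hitting time of $c+(k-1)/\lambda$. If $L(x)<1$, then
\[
S-T<e^{1-k}/\lambda^2<1/8 .
\]
In addition, $x$ stays below $x(S)+2/\lambda$ on $[S,S+1/8]$.

These conditions involve only the path on $[0,3/4]$, where the bridge has
density at most $2$ with respect to Brownian motion. Brownian motion
falls by $1/\lambda$ within time $u$ with probability at most
$u\lambda^2$. It stays below $2/\lambda$ for time $1/8$ with probability
at most $C/\lambda$. The strong Markov property at $T$ and $S$ bounds the
probability of our event by $Ce^{1-k}/\lambda$. Summing over $k$
proves~\eqref{eq:two}.

Let $f=\psi-\one_{A^c}$. Then $0\le f\le1$ on $A$, $-1\le f\le0$ on
$A^c$, and $\int f\le0$. For $k_t(u)=\min(t,u)-tu$ we have
$e^{\pm\lambda x(t)}=e^{\lambda^2t(1-t)/2}L_{\pm\lambda k_t}(x)$. Hence
$\int fL\ge-2\lambda^2e^{\lambda^2/8}\loss(\psi)$, and
\[
b\le\int_{A^c}|f|
\le Q_0(A^c\cap\{L<1\})+\int_AfL-\int fL
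\le\frac{C_1}\lambda+2\lambda^2e^{\lambda^2/8}\loss(\psi).
\]
We may assume $C_1\ge\max(5,1/c)$. Taking $\lambda=2C_1/b$ gives
$\loss(\psi)\ge b\,e^{-\lambda^2/8}/(4\lambda^2)\ge\exp(-C/b^2)$. \qed

\subsection{Auxiliary results for the upper bounds}
\label{app:tools}

Here $A$ is any closed convex set with $Q_0(A)=1-\alpha$, and
$\mu=Q_0(\cdot\mid A)$. Fix $\delta>0$ and a Borel set
$\Lambda\subseteq A^c$ with $Q_0(\Lambda)>0$. Primary rejections will be
withdrawn only on $\Lambda$.

A \emph{certificate} is a finite expression
\[
F=\sum_ip_iL_{h_i}-k,\qquad h_i\in H_0,
\]
whose coefficients $p_i,k$ are nonnegative and not all zero. It is a
continuous convex function on $\Omega$. Its error and its scale are
\begin{align*}
\Err(F)&=\int_AF^++\int_\Lambda F^-+\delta\sum_ip_i>0,\\
m(F)&=\min\{m\ge4\Err(F)/(1-\alpha):\mu(F<-m)\le1/2\}.
\end{align*}
The minimum exists by right continuity. By minimality,
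\begin{equation}\label{eq:median}
m(F)>4\Err(F)/(1-\alpha)\quad\Longrightarrow\quad\mu\{F^-\ge m(F)\}\ge1/2 .
\end{equation}

The first lemma is a simple log-concave version of the argument
in~\cite{paouris}.

\begin{lemma}[Lower tail]\label{lem:tail}
For every certificate and $u\ge0$, we have
$\mu\{F<-(1+2u)m(F)\}\le(2/3)^u$.
\end{lemma}

\begin{proof}
Gaussian measures are log-concave~\cite{borell}: if Borel sets satisfy
$E\supseteq(1-t)E_0+tE_1$ with $0<t<1$, then
$Q_0(E)\ge Q_0(E_0)^{1-t}Q_0(E_1)^t$. Since $A$ and $F$ are convex,
$G(t)=\mu(F<t)$ is log-concave. Write $m=m(F)$. Then $G(-m)\le1/2$, and
$G(m)\ge3/4$ by Markov's inequality. Thus
$G(-(1+2u)m)\le G(-m)^{1+u}G(m)^{-u}\le(2/3)^u$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
There is an absolute constant $C_0$ with the following property. Suppose
that $m(F)\le N\Err(F)$ for every certificate, and that $b\in(0,1)$
satisfies $C_0Nb\log(e/b)\le1$. Let $R\subseteq A$ be Borel with
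$Q_0(R)\le b$. Let $v$ be a Borel function vanishing off $A$, with
$|v|\le1$ and $\int v=0$. Then some level-$\alpha$ test $\psi$ equals one
on $R\cup(A^c\setminus\Lambda)$ and satisfies
\[
\pi_\psi(h)\ge\pi_A(h)+b\int vL_h-\delta\qquad(h\in H).
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the functions that equal $1$ on $R$, lie in
$[0,1]$ on $A$, lie in $[-1,0]$ on $\Lambda$, and vanish elsewhere. This
set is convex and weakly compact in $L^2(Q_0)$. We seek $f\in\mathcal F$
with
\[
-\int f\ge0,\qquad\int(f-bv)L_h+\delta\ge0\quad(h\in H_0).
\]
Then $\psi=\one_{A^c}+f$ is the required test, because $h\mapsto L_h$ is
continuous from $H$ to $L^1(Q_0)$.

If there is no such $f$, compactness shows that finitely many of the
constraints are already inconsistent. Their left-hand sides map
$\mathcal F$ onto a compact convex set disjoint from the nonnegative
orthant. Strict separation and $\int v=0$ give a certificate $F$ with
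\[
\int fF-b\int vF+\delta\sum_ip_i<0\qquad(f\in\mathcal F).
\]
The maximum of $\int fF$ over $\mathcal F$ is
$\int_AF^++\int_\Lambda F^--\int_RF^-$. Hence
\[
\Err(F)<\int_RF^-+b\int_A|F| .
\]
By Lemma~\ref{lem:tail}, $\int_A|F|\le Cm(F)$ and
\[
\int_RF^-\le m(F)\Bigl\{b+2\int_0^\infty\min\{b,(2/3)^u\}\,du\Bigr\}
\le Cm(F)\,b\log(e/b).
\]
So $\Err(F)<C_0Nb\log(e/b)\,\Err(F)$ for an absolute $C_0$, a
contradiction.
\end{proof}

\begin{lemma}[Corner inequality]\label{lem:corner}
Let $z,w_1,w_2\in\Omega$ and $z_{a_1,a_2}=z+a_1w_1+a_2w_2$. Every
certificate satisfies
\[
F^-(z)\le4F^-(z_{1,1/2})+4F^-(z_{1/2,1})
+5F^+(z_{1,1})+F^+(z_{1,0})+F^+(z_{0,1}).
\]
\end{lemma}

\begin{proof}
Consider the linear expression
\[
5F(z_{1,1})-4F(z_{1/2,1})-4F(z_{1,1/2})+F(z_{0,1})+F(z_{1,0})+F(z).
\]
It vanishes for constant $F$. For $F=L_h$, put $u_i=e^{-\ip h{w_i}/2}$.
The expression is then $L_h(z_{1,1})$ times
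\[
5-4u_1-4u_2+u_1^2+u_2^2+u_1^2u_2^2=(2-u_1-u_2)^2+(1-u_1u_2)^2 .
\]
It is therefore nonnegative for every certificate, and the claim follows.
\end{proof}

We next consider sequences in which $\Lambda$, $\delta$ and $F$ may all
vary, while $A$ is fixed. The index is suppressed. For a sequence
$K\ge1$, call a sequence of random paths $Y$ \emph{$K$-dominated} if for
each $\beta>0$ there is $C_\beta$ such that, for all sufficiently late
terms,
\begin{equation}\label{eq:dom}
\Pr(Y\in E)\le C_\beta KQ_0(E)+\beta\qquad\text{for all Borel }E .
\end{equation}
Integration over level sets extends~\eqref{eq:dom} from indicators to
functions with values in $[0,1]$. By Markov's inequality, any sequence of
nonnegative integrable functions $G$ satisfies
\begin{equation}\label{eq:markov}
G(Y)=O_P\Bigl(K\int G\Bigr).
\end{equation}

\begin{lemma}[Crossing the boundary]\label{lem:cross}
Fix $g\in H_0$ such that $\ip g\cdot$ is bounded on $A$. Along a
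sequence, let $K\ge2$, $\lambda\ge1$ and $0<\tau=s\lambda\le1$. Assume
that:
\begin{enumerate}
\item $Q_h(\Lambda)\le\delta$ whenever $\ip hg>\lambda$;
\item $Y$ takes values in $A$ and is $K$-dominated;
\item with probability tending to one, $Y+sg\in\Lambda$ and
$Y-2g/\lambda\in A$.
\end{enumerate}
Then every sequence of certificates satisfies
$F^-(Y)=O_P\{K\Err(F)+\tau m(F)\log K\}$.
\end{lemma}

\begin{proof}
For real $w$ put $u=e^{-w}$, so that $e^w-1=(1-u)+e^w(1-u)^2$. By
convexity, $e^{\tau w}\le1+\tau(e^w-1)$. Consequently
\[
e^{\tau w}\one\{w\le1\}\le1+\tau\{(1-u)+3(1-u)^2\}
=(1+4\tau)-7\tau u+3\tau u^2 .
\]
For $w>1$ this holds because $u<1$. Apply it with
$w=\ip{h_i}g/\lambda$, multiply by $p_iL_{h_i}(y)$, sum over $i$, and
subtract $k$. Writing $W=\sum_{i:\ip{h_i}g>\lambda}p_iL_{h_i}$, we get
\[
(F-W)(y+sg)\le(1+4\tau)F(y)-7\tau F(y-g/\lambda)+3\tau F(y-2g/\lambda).
\]
Hence
\begin{equation}\label{eq:cross}
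F^-(Y)\le(F^-+W)(Y+sg)+3F^+(Y-2g/\lambda)+7\tau F^-(Y-g/\lambda).
\end{equation}

For $|t|\le2$ we have
\[
Q_0\{x\in A:x+tg\in E\}=\int_{E\cap(A+tg)}L_{tg}\le CQ_0(E).
\]
So the three translates in~\eqref{eq:cross} are $K$-dominated. The first
assumption gives $\int_\Lambda(F^-+W)\le\Err(F)$.
By~\eqref{eq:markov} and the third assumption, the first two terms
of~\eqref{eq:cross} are $O_P\{K\Err(F)\}$. By convexity,
$Y-g/\lambda\in A$ with probability tending to one. Lemma~\ref{lem:tail}
and~\eqref{eq:dom} then give $F^-(Y-g/\lambda)=O_P\{m(F)\log K\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Now $A=\{\|x\|\le c\}$. Let $M(x)=\max_{[1/4,3/4]}x$ and
$g(t)=\min\{4t,1,4(1-t)\}$. Then $|g|^2=8$ and
$\ip gx=4x(1/4)+4x(3/4)$. Write $B=B^\perp+\zeta g$, where
$\zeta\sim\mathcal N(0,1/8)$ is independent of $B^\perp$. Since
$M(B+h)=M(B^\perp+h)+\zeta$,
\begin{equation}\label{eq:density}
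M(B+h)\text{ has a density bounded by }2\text{ for every }h\in\Omega .
\end{equation}
Throughout, $\eps\to0$ through reciprocals of integers.

\paragraph{Step 1: oscillation near the maximum.}
Let $d=\eps^j$ for a fixed integer $j\ge0$. Divide $[1/4,3/4]$ into
$d^{-2}$ closed cells of length $d^2/2$. Let $I(x)$ be the leftmost cell
on which $x$ attains $M(x)$, and let $\osc(x)$ be the maximum minus the
minimum of $x$ on that cell. Let $O$ be the range of a Brownian motion on
$[0,1/2]$. We claim that, for $D,D'>0$,
\begin{equation}\label{eq:osc}
Q_0\{x\in A:c-M(x)\le Dd,\ \osc(x)>D'd\}
\le CDd\,\mathrm E\bigl[(D+O)^2;O>D'\bigr].
\end{equation}

Fix a cell $I=[t,t']$ and consider the part of this event on which
$I(x)=I$. Since $t$ and $1-t'$ are at least $1/4$, the value $x(t)$ and
the increments of $x$ on $I$ have a uniformly bounded joint density with
respect to the product of Lebesgue and Wiener measure. Given the
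increments, the event confines $x(t)$ to an interval of length $Dd$. Both
$c-x(t)$ and $c-x(t')$ are at most $Dd+\osc(x)$.
By~\eqref{eq:reflection}, the conditional probability of staying below
$c$ outside $I$ is at most $C\{Dd+\osc(x)\}^2$. By Brownian scaling, the
cell contributes at most $CDd^3\,\mathrm E[(D+O)^2;O>D']$. Summing over
the cells proves~\eqref{eq:osc}.

\paragraph{Step 2: raising a path at one scale.}
Say that a sequence of random paths $Z$ is \emph{at depth $d$} if
$Z\in A$, $Z$ is $d^{-1}$-dominated, and $c-M(Z)=O_P(d)$.

For $z\in A$, let $\varphi_1,\varphi_2$ be the symmetric tents of height
$d/4$ on the two halves of $I(z)$. They are orthonormal in $H$. Put
\[
\xi_i=\ip{\varphi_i}z,\qquad r_i=\max\{r\ge0:z+r\varphi_i\in A\}.
\]
Take $Z$ at depth $d$, and let $U_1,U_2$ be new independent uniform
variables on $[0,1]$. Define
\begin{equation}\label{eq:raise}
Z_a=Z+\sum_{i=1}^2a_i(1-\eps U_i)\,r_i\varphi_i,\qquad a\in\{0,\tfrac12,1\}^2 .
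\end{equation}
The tents do not overlap, so $Z_a\in A$. Also $Z_a\ge Z$ pointwise. With
$\nu(a)=\#\{i:a_i=1\}$, we claim that
\begin{equation}\label{eq:claim}
Z_a\text{ is }d^{-1}\eps^{-\nu(a)}\text{-dominated, and }
Z_{1,1/2},\,Z_{1/2,1}\text{ are at depth }\eps d .
\end{equation}

The definitions give
\[
|\xi_i|\le\frac{4\osc(Z)}d,\qquad
\frac{4\{c-M(Z)\}}d\le r_i\le\frac{4\{c-M(Z)+\osc(Z)\}}d .
\]
By~\eqref{eq:dom} and~\eqref{eq:osc}, $\osc(Z)=O_P(d)$.
By~\eqref{eq:dom} and~\eqref{eq:density}, $d/\{c-M(Z)\}=O_P(1)$. Thus
$\xi_i$, $r_i$ and $1/r_i$ are all $O_P(1)$. The path $Z+r_i\varphi_i$
touches $c$ in $I(Z)$. So if $a_i=1$, then
$c-M(Z_a)\le\eps r_id/4=O_P(\eps d)$. It remains to prove the domination.

Given $\beta>0$, choose $D\ge1$ so that $Z$ eventually lies, with
probability at least $1-\beta$, in
\[
\mathcal G=\{z\in A:|\xi_i|\le D,\ 1/D\le r_i\le D\text{ for }i=1,2\}.
\]
Fix a cell $I$ with its two tents, and write
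$z=z^\perp+\xi_1\varphi_1+\xi_2\varphi_2$. Under $Q_0$ the three
components are independent, and the $\xi_i$ are standard normal. For
$z\in A$ with $I(z)=I$ we have $r_i=\gamma_i-\xi_i$, where $\gamma_i$
depends only on $z^\perp$. The map~\eqref{eq:raise} fixes $z^\perp$ and
replaces $\xi_i$ by
\[
\xi_i'=\xi_i+a_i(1-\eps U_i)(\gamma_i-\xi_i).
\]

Condition on $z^\perp$, and retain only the restrictions $|\xi_i|\le D$
and $1/D\le\gamma_i-\xi_i\le D$. The resulting subprobability law of
$(\xi_1',\xi_2')$ is a product measure on $[-D,2D]^2$. If $a_i\le1/2$,
then for fixed $U_i$ the map $\xi_i\mapsto\xi_i'$ is affine with slope at
least $1/2$, so the $i$th factor has Lebesgue density at most $1$. If
$a_i=1$, then for fixed $\xi_i$ the variable $\xi_i'$ is uniform on an
interval of length at least $\eps/D$, so the density is at most $D/\eps$.
The normal density is bounded below on $[-D,2D]$. Hence, for all Borel
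$E$,
\begin{equation}\label{eq:cell}
\int_{\mathcal G\cap\{I(z)=I\}}\Pr(z_a\in E)\,Q_0(dz)\le C_D\,\eps^{-\nu(a)}Q_0(E).
\end{equation}

Raising $z$ in the interior of $I(z)$ does not change the leftmost
maximizing cell, so $I(z_a)=I(z)$. We may therefore replace $E$ on the
right of~\eqref{eq:cell} by $E\cap\{x:I(x)=I\}$. These sets are disjoint,
and summation over the cells gives
\[
\int_{\mathcal G}\Pr(z_a\in E)\,Q_0(dz)\le C_D\,\eps^{-\nu(a)}Q_0(E).
\]
Now apply~\eqref{eq:dom} for $Z$ to the function
$z\mapsto\one_{\mathcal G}(z)\Pr(z_a\in E)$. This gives
\[
\Pr(Z_a\in E)\le C_\beta C_D\,d^{-1}\eps^{-\nu(a)}Q_0(E)+2\beta,
\]
and proves~\eqref{eq:claim}.

\paragraph{Step 3: iteration over scales.}
Fix an integer $J\ge3$ and set
\[
s=\eps^{J-1},\qquad\lambda=\eps^{2-J},\qquad\delta=e^{-\lambda^2/20},\qquad
\Lambda=\{x:M(x)>c,\ \|x\|\le c+s\}.
\]
The set $\Lambda$ has nonempty interior, so $Q_0(\Lambda)>0$. We claim
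that, for all sufficiently small $\eps$,
\begin{equation}\label{eq:key}
m(F)\le\eps^{-J-2}\Err(F)\qquad\text{for every certificate }F .
\end{equation}
Suppose instead that certificates $F$ violate~\eqref{eq:key} along a
sequence $\eps\to0$.

Let $Z$ have law $\mu$. It is at depth $1$. Apply Step~2 to $Z$, then to
each of $Z_{1,1/2}$ and $Z_{1/2,1}$, and continue for $J$ generations.
This produces $2^J$ final paths $Y$ at depth $\eps^J$, each with
$Y\ge Z$. Every path formed on the way lies in $A$ and is
$\eps^{-J-1}$-dominated. By~\eqref{eq:markov}, $F^+$ is
$O_P\{\eps^{-J-1}\Err(F)\}=o_P\{m(F)\}$ at each of them. Their number
depends only on $J$. Applying Lemma~\ref{lem:corner} at every branching
gives
\begin{equation}\label{eq:tree}
F^-(Z)\le4^J\sum_YF^-(Y)+o_P\{m(F)\}.
\end{equation}

We check the assumptions of Lemma~\ref{lem:cross} for each $Y$, with
$K=\eps^{-J}$ and $\tau=\eps$. On $\Lambda$ we have $\ip gx\le8(c+1)$,
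whereas $\ip gx\sim\mathcal N(\ip hg,8)$ under $Q_h$. For small $\eps$,
the condition $\ip hg>\lambda$ thus implies
\[
Q_h(\Lambda)\le\exp\{-(\lambda-8c-8)^2/16\}\le\delta .
\]
Next, $c-M(Y)=O_P(\eps^J)=o_P(s)$ and $M(Y+sg)=M(Y)+s$. So
$Y+sg\in\Lambda$ with probability tending to one. Finally, $Y\ge Z$, the
law of $Z$ is fixed, and $\min Z>-c$ almost surely. So
$Y-2g/\lambda\in A$ with probability tending to one.

The lemma gives
\[
F^-(Y)=O_P\{\eps^{-J}\Err(F)+\eps\,m(F)\log(1/\eps)\}=o_P\{m(F)\}.
\]
By~\eqref{eq:tree}, $F^-(Z)=o_P\{m(F)\}$. Since
$m(F)/\Err(F)\to\infty$, this contradicts~\eqref{eq:median}. Thus
\eqref{eq:key} holds.

\paragraph{Step 4: the test.}
Choose nonzero $g_1,g_2,\ldots\in H_0$ with dense linear span in $H$ and
$\|g_j\|\le c/2$. Let $A'=\{\|x\|\le c/2\}$ and
\[
v_j(x)=\one_{A'}(x-g_j)L_{g_j}(x)+\one_{A'}(x+g_j)L_{-g_j}(x)-2\,\one_{A'}(x).
\]
Each $v_j$ is bounded and vanishes off $A$. By translation,
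\[
\int v_jL_h=2\{\cosh\ip h{g_j}-1\}\,Q_h(A').
\]
Put $v=\sum_j2^{-j}v_j/\sup|v_j|$ and $\kappa(h)=\int vL_h$. Then
$|v|\le1$, $\int v=0$, and $0<\kappa(h)\le1$ for $h\ne0$.

Given $b$, take $\eps=1/\lfloor b^{-1/(J+3)}\rfloor$ and $N=\eps^{-J-2}$.
Then $Nb\log(e/b)\to0$ as $b\to0$. For small $b$,
Lemma~\ref{lem:sep} and~\eqref{eq:key} give a level-$\alpha$ test that
equals one on $R$ and satisfies
\[
\pi_\psi(h)\ge\pi_A(h)+b\kappa(h)-e^{-\lambda^2/20}.
\]
It also satisfies $\psi\ge\one_{A^c\cup R}-\one_\Lambda$, and
$Q_h(\Lambda)\le2s$ for every $h$ by~\eqref{eq:density}. As $b\to0$,
\[
\lambda^2\sim b^{-2(J-2)/(J+3)},\qquad s\sim b^{(J-1)/(J+3)} .
\]
Choosing $J$ with $10/(J+3)<\eta$ proves~\eqref{eq:main1}
and~\eqref{eq:main2}. None of the smallness conditions on $b$ involves
$R$. \qed

\subsection{Proof of Proposition~\ref{prop:other}}
\label{app:other}

In both lower bounds, $\psi$ is a level-$\alpha$ test equal to one on
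$R$, and $f=\psi-\one_{A^c}$.

\paragraph{Quadratic tests.}
The upper bound is~\eqref{eq:baseline}. Let $T=\sum_jw_j\ip{g_j}x^2$, and
choose $\theta>0$ with $\theta w_j\le1/2$ for all $j$. Give $h$
independent centered normal coordinates along the $g_j$, with the
summable variances $\theta w_j/(1-\theta w_j)$. The average of $L_h$ is
$L=ae^{\theta T/2}$ for a constant $a>0$. With $k=ae^{\theta c/2}$, the
product $f(k-L)$ is nonnegative everywhere. For small $b$, choose
$R\subseteq\{T\le c/2\}$ with $Q_0(R)=b$. Then
\[
\loss(\psi)\ge-\int fL\ge\int f(k-L)\ge\int_R(k-L)\ge b/C .
\]

\paragraph{Rectangular tests: lower bound.}
Put $y_i=\ip{g_i}x$. For large $\lambda$, let $u_1,\dots,u_{2q}$ be the
functions $e^{\lambda(\pm y_i-c_i)}$, and let $L=\sum_ju_j$. This is a
mixture of likelihood ratios with total weight at most $e^{C\lambda^2}$.
Off $A$ we have $L>1$. On $A$ every $u_j$ lies in $[0,1]$, so
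$(L-1)^+\le\sum_{j<j'}u_ju_{j'}$ by Bonferroni's inequality.

The vector $y$ has a bounded density. So a product involving two
different coordinates has integral $O(\lambda^{-2})$ over $A$. The
remaining products equal $e^{-2\lambda c_i}$. For small $b$, choose
$R\subseteq\{|y_i|\le c_i/2\text{ for all }i\}$ with $Q_0(R)=b$. For
large $\lambda$ we have $L\le1/2$ on $R$, and hence
\[
-e^{C\lambda^2}\loss(\psi)\le\int f(L-1)\le C_1/\lambda^2-b/2 .
\]
Taking $\lambda^2=4C_1/b$ gives the claim.

\paragraph{Rectangular tests: upper bound.}
A unitary map of $H$ induces an isomorphism of the Gaussian shift
experiment, up to null sets. Only the Gram matrix of the $g_i$ therefore
matters, and we may take $g_i\in H_0$. Then $A$ is closed and convex.

Let $\varphi_1,\dots,\varphi_q$ be the dual basis in the span of the
$g_i$. Under $Q_0$ we have $x=x^\perp+\sum_iy_i\varphi_i$, with $x^\perp$
independent of $y$. The density of $y$ is bounded above and away from
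zero on the rectangle.

Let $Z\sim\mu$, put $r_i=c_i-y_i(Z)$ for $i=1,2$, and define $Z_a\in A$
by~\eqref{eq:raise}. Only $y_1$ and $y_2$ change, and both $r_i$ and
$1/r_i$ are $O_P(1)$. For $a_i\le1/2$ and fixed $U_i$, the new coordinate
is an affine function of $y_i$ with slope at least $1/2$. For $a_i=1$ and
fixed $y_i$, it is uniform on an interval of length $\eps r_i$. As
in~\eqref{eq:cell}, it follows that $Z_a$ is
$\eps^{-\nu(a)}$-dominated.

Fix $\theta\in(0,1/4)$ and set
\[
s=\eps^{1-\theta},\qquad\lambda=\eps^{-1+2\theta},\qquad
\Lambda=A^c\cap\{|y_i|\le c_i+1\text{ for all }i\}.
\]
Each $\ip{\varphi_i}\cdot$ is bounded on $A\cup\Lambda$. By the normal
tail bound, the first assumption of Lemma~\ref{lem:cross} holds for
$g=\varphi_1$ and $g=\varphi_2$, with $\delta=e^{-\lambda^2/C}$ and small
$\eps$. Since $r_i\le2c_i$ and $\eps=o(s)$, the lemma applies to
$Z_{1,1/2}$ with $g=\varphi_1$, and to $Z_{1/2,1}$ with $g=\varphi_2$.
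Together with Lemma~\ref{lem:corner}, it gives
\[
F^-(Z)=O_P\{\eps^{-2}\Err(F)+\eps^\theta m(F)\log(1/\eps)\}
\]
along every sequence of certificates.

As in Step~3, \eqref{eq:median} now implies
$m(F)\le\eps^{-2-\theta}\Err(F)$ for all certificates when $\eps$ is
small. Apply Lemma~\ref{lem:sep} with $b=\eps^{2+2\theta}$ and $v=0$. It
gives
\[
\cost^*(b)\le\exp\{-b^{-(1-2\theta)/(1+\theta)}/C\}.
\]
Taking $\theta$ small completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

The exact KS critical values converge to $c$. We use Donsker's theorem
and Le Cam's third lemma in their standard forms~\cite{vdv}.

\paragraph{Lower bound.}
Take tests $\psi_n$ that attain $\cost_n(R_n)$ up to $o(1)$, along a
subsequence realizing the lower limit. Along a further subsequence,
$(Z_n,\one_{R_n},\psi_n)$ converges under the null to $(B,\one_R(B),V)$,
where $\one_R(B)\le V\le1$. Then $\psi(B)=\mathrm E(V\mid B)$ defines a
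level-$\alpha$ test, which we may take equal to one on $R$.

For $h\in H_0$, the alternative $t+h(t)/\sqrt n$ has log likelihood ratio
$\ip h{Z_n}-|h|^2/2+o_P(1)$. By Le Cam's third lemma, the powers of
$\psi_n$ and of KS converge to $\pi_\psi(h)$ and $\pi_A(h)$. Since $H_0$
is dense, $\liminf_n\cost_n(R_n)\ge\loss(\psi)\ge\cost(R)$.

\paragraph{Upper bound.}
Let $\psi$ have level $\alpha$ and equal one on $R$. Fix a small
$\beta>0$, and make the following choices in order.
\begin{enumerate}
\item Choose $D$ with $Q_0(\|x\|\ge D)\le\beta$.
\item Choose a dyadic $t_0\in(0,1/2)$ with
$Q_0(\|x\|_{\mathrm{end}}\ge c/4)\le\beta$, where
$\|x\|_{\mathrm{end}}$ is the supremum of $|x|$ over
$[0,t_0]\cup[1-t_0,1]$.
\item Choose $\omega>0$ such that, for every $h\in\Omega$, the maximum of
$|B+h|$ over $[t_0,1-t_0]$ lies in $[c-3\omega,c]$ with probability at
most $\beta$. This is possible by the argument for~\eqref{eq:density},
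applied to both signs with a trapezoid equal to one on $[t_0,1-t_0]$.
\item Let $\Pi$ be linear interpolation on a dyadic grid. Choose the grid
so fine that $Q_0(\|x-\Pi x\|\ge\omega)\le\beta$, and that
$\chi_0(\Pi B)=\mathrm E\{\psi(B)\mid\Pi B\}$ is within $\beta$ of
$\psi(B)$ in $L^1$. The latter is possible by martingale convergence.
\item Choose a Lipschitz function $\chi$ of the grid values, with values
in $[0,1]$, such that $\mathrm E|\chi-\chi_0|(\Pi B+\Pi h)\le\beta$
whenever $\|h\|\le2D$. This is possible because the normal densities
involved have a common integrable majorant.
\end{enumerate}
Since $\Pi B$ and $B-\Pi B$ are independent,
$\mathrm E\chi_0(\Pi B+\Pi h)=\pi_\psi(\Pi h)$. Define a seminorm and a
test by
\[
p(x)=\max\Bigl\{\frac{\|x\|}D,\frac{4\|x\|_{\mathrm{end}}}c,\frac{\|x-\Pi x\|}\omega\Bigr\},
\qquad
\psi_n'=\max\bigl\{\chi(\Pi Z_n),\one\{p(Z_n)>1\},\one_{R_n}\bigr\}.
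\]
Then $Q_0(p\ge1)\le3\beta$. We have
$\psi_n'\le\chi+\one\{p>1\}+(1-\chi)\one_{R_n}$. By regularity, the size
of $\psi_n'$ is at most $\alpha+6\beta+o(1)$.

Take any sequence of continuous distribution functions $G_n$ on $[0,1]$,
and put $h_n(t)=\sqrt n\{G_n(t)-t\}$. The process $Z_n-h_n$ is
distributed as a uniform empirical process composed with $G_n$. By
passing to subsequences, it suffices to treat three cases.

If $\|h_n\|\to\infty$, the power of $\psi_n'$ tends to one. In the other
two cases $\|h_n\|$ is bounded. Then $G_n(t)\to t$ uniformly, and there
is a coupling with $\|Z_n-B-h_n\|\to0$ in probability.

If $p(h_n)>2$ for all $n$, then $p(Z_n)\ge2-p(B)-o_P(1)$. The power of
$\psi_n'$ is at least $1-3\beta-o(1)$.

If $p(h_n)\le2$ for all $n$, the power of $\psi_n'$ is at least
$\pi_\psi(\Pi h_n)-\beta-o(1)$. Here $\|h_n-\Pi h_n\|\le2\omega$, and
$\|B+h_n\|_{\mathrm{end}}\le3c/4$ on the event $p(B)<1$. Outside an event
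of probability $3\beta+o(1)$, a KS rejection therefore forces the maximum
of $|B+\Pi h_n|$ over $[t_0,1-t_0]$ to exceed $c-3\omega$. So the KS power
is at most $\pi_A(\Pi h_n)+4\beta+o(1)$.

Since $\Pi h_n\in H$, the worst-case loss of $\psi_n'$ is at most
$\loss(\psi)+5\beta+o(1)$. Finally, multiply $\psi_n'$ off $R_n$ by
$1-7\beta/\{\alpha-Q_0(R)\}$. The size becomes at most
$\alpha-\beta+o(1)$, and no power falls by more than
$7\beta/\{\alpha-Q_0(R)\}$. Let $n\to\infty$, then $\beta\to0$, and take
the infimum over $\psi$. \qed

\subsection{Proof of Proposition~\ref{prop:outlier}}
\label{app:outlier}

Let $P_n$ be uniform on $[a_n,1-a_n]$. A sample from $P_n$ is a null
sample conditioned on an event of probability $1-\theta$ that is disjoint
from $R_n$. Since $a_n=O(1/n)$, the KS power at $P_n$ tends to $\alpha$.
Thus the null probability of $R_n$ tends to
$(1-\alpha)-(1-\theta)(1-\alpha)=b$.

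A level-$\alpha$ test equal to one on $R_n$ has power at most
$(\alpha-b)/(1-\theta)+o(1)$ at $P_n$. Its loss is therefore at least
\[
\alpha-\frac{\alpha-b}{1-\theta}-o(1)
=\frac{(1-2\alpha)\theta}{1-\theta}-o(1).
\]
Since $\theta/(1-\theta)\ge b$, the claim follows. \qed

\end{document}
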